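\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\go}{\mathsf{go}}
\newcommand{\stp}{\mathsf{stop}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\dn}{\mathsf{down}}
\newcommand{\uq}{\underline{q}}
\newcommand{\uf}{\underline{f}}
\newcommand{\mm}{\mathbf{m}}
\begin{document}

\title{Learning from a Noisy and Extremely Biased Crowd without Commitment:
A Multi-Round Cheap-talk Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many reviewers want a rating to be as high or as low as possible, and the platform does not know which. Hao and Duan showed that such users can be informative in equilibrium when all of them observe the service type exactly. We study noisy, conditionally i.i.d.\ observations. There are no honest users, payments, verification or commitment, and the only device is a public random number. For two service types and binary observations we prove three results. First, nothing is learned in any equilibrium if each user speaks once or if the biases are public. Second, if the biases are hidden, two rounds of public talk have an equilibrium whose loss is exponentially small in the number of users. When the two biases are equally likely, the best two-round loss is within a constant factor of the loss under verifiable disclosure, which gives its exact exponent. Third, for every $\omega>0$, a bounded number of rounds and a rarely used reserve of users allow an equilibrium to reach any small loss while consulting, in expectation, at most $1+\omega$ times as many users as the best sequential test with honest users. Exponential learning in two rounds extends to any finite numbers of service types and observation levels with strictly monotone likelihood ratios.
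\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{rowdsourcing} platforms rate hotels, restaurants and routes from anonymous reviews. A reviewer who is close to the owner wants a high rating whatever the truth, and one who works for a rival wants a low rating. The platform can neither tell them apart nor check what they say. How much can it learn if every reviewer is of this kind?

Hao and Duan \cite{HD} posed this question as a cheap-talk game with $N$ users whose extreme biases are hidden. For equally likely biases they found equilibria whose loss has order $2^{-N}$. In these equilibria one credible message settles the service type, because all users observe that type without error. They also gave a single-user mechanism which, they note, tolerates noise. That mechanism needs the platform to commit to its ratings and to observe later service states. Real customers have different experiences of the same service, which is the reason to ask a crowd at all, and real platforms may have neither commitment nor later feedback. We study this case.

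The cheap-talk literature that follows \cite{CS} gives little reason for hope. With imperfectly informed senders, almost full revelation has been obtained when the noise is small and either the state space is large \cite{AL} or delay is costly \cite{EF}. It has also been obtained when the receiver can commit \cite{GMP}. The theory of state-independent preferences \cite{CH,LR} mainly treats one sender. For two opposed senders with known biases and full-rank correlated signals, no information can be elicited even with commitment \cite{KNPW}. Kartik, Lee and Suen \cite{KLS26} have the same preferences as ours and conditionally independent signals, but their biases are known and their messages are verifiable. Worst-case guarantees such as those of \cite{G} need some advisers to be honest. To our knowledge, it was not known whether an uncommitted platform can learn the service type from a noisy crowd in which everyone is extremely biased.

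We show that it can. Call a user \emph{aligned} if his observation agrees with his bias, and \emph{conflicted} otherwise. An aligned user expects further evidence to move the rating his way, and a conflicted user expects the opposite. So users can first be asked whether they want the conversation to go on. If the biases are hidden and equally likely, the answer says nothing about the service and does not itself move the rating. In a second round, those who asked to go on push the rating in their preferred direction. In doing so they reveal their observations.

Several ingredients have precedents. That a user expects more information to bring the receiver's belief towards his own is the theorem of Kartik, Lee and Suen \cite{KLS21}. Random breakdown of a conversation is used by Krishna and Morgan \cite{KM}, in the spirit of long cheap talk \cite{AH}. Pooling distant types first and separating them later appears in \cite{GSTW}. Rare events give incentives to experts of small influence in \cite{GMP}, under commitment. Li and Madar\'asz \cite{LM} show that hiding a bounded bias can improve communication with one sender. What is new here is that the crowd's own future information supplies all the incentives, in an exact equilibrium, and that this is enough to reach the optimal rates below.

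Our main results are as follows. The first three concern two service types and binary observations.
\begin{itemize}
\item \emph{Hidden biases and repeated speaking are both necessary.} Under any amount of noise, every equilibrium is uninformative if each user speaks once, simultaneously or in sequence. The same holds for any finite conversation if the biases are public (Proposition~\ref{p:none}).
\item \emph{Two rounds give exponential learning.} This holds for any informative observations and any bias probability in $(0,1)$. For equally likely biases we determine the best two-round loss up to a constant factor: it is the loss that the platform would have if users could prove their observations (Theorem~\ref{t:two}).
\item \emph{More rounds match honest users.} With a bounded number of rounds and a rarely used reserve of users, the expected number of users consulted to reach a small loss is within any factor $1+\omega$ of Wald's lower bound for honest users. This holds for every bias probability in $(0,1)$ (Theorem~\ref{t:wald}).
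\item \emph{Many quality levels.} Two rounds give exponential learning for any finite numbers of service types and observation levels, under strictly monotone likelihood ratios (Theorem~\ref{t:many}).
\end{itemize}
As in every cheap-talk game, an uninformative equilibrium also exists. The positive results are about the best equilibrium.

Section~II gives the model, and Section~III treats two benchmarks in which learning fails. Section~IV analyzes two rounds and Section~V analyzes longer conversations. Section~VI extends the model to many quality levels, and Section~VII concludes. Proofs are in the appendices.

\section{System Model and Problem Formulation}

\subsection{System Model of Crowdsourcing from Noisy Biased Users}

The service type is $S\in\{L,H\}$, with prior probabilities $p_L,p_H>0$. Given $S$, the service state $\theta$ has finite variance and mean $\mu_S$, where $\mu_L<\mu_H$. We normalize $\mu_L=0$ and $\mu_H=1$. Other values multiply all losses by $(\mu_H-\mu_L)^2$.

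User $i\in\{1,\dots,N\}$ privately observes $s_i\in\{l,h\}$. Given $S$, the observations are independent of each other and of $\theta$, with a common law $f_S$ such that
\[
0<f_L(h)<f_H(h)<1 .
\]
The model of \cite{HD} is the boundary case $f_L(h)=0$, $f_H(h)=1$. User $i$ also has a private bias $b_i\in\{+,-\}$. It is independent of everything else and equals $b$ with probability $q_b\in(0,1)$. His \emph{type} is $(b_i,s_i)$. The aligned types are $(+,h)$ and $(-,l)$, and the conflicted types are $(+,l)$ and $(-,h)$. We write $\uq=\min(q_+,q_-)$ and $\uf=\min_{S,s}f_S(s)$.

The platform chooses a rating $a\in\mathbb R$. As in \cite{HD}, user $i$'s utility is $b_i a$ and the platform's cost is $(a-\theta)^2$.

\subsection{Dynamic Bayesian Game Formulation}

The $T$-round game has two stages.
\begin{itemize}
\item Stage I: in each of $T$ rounds, the users simultaneously post public messages from a finite set that contains four symbols $\go,\stp,\up,\dn$. After each round everybody sees a fresh uniform random number in $[0,1]$.
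\item Stage II: the platform sees the whole history and chooses $a$.
\end{itemize}
The public number requires no commitment. If real-valued messages are allowed, two users can produce it by adding two uniform numbers modulo one, the usual jointly controlled lottery \cite{AH}.

\begin{definition}\label{d:pbe}
A perfect Bayesian equilibrium (PBE) consists of measurable strategies and, for each history and user $i$, a nonzero vector $\nu_i\ge0$ of weights on his types, such that:
\begin{itemize}
\item Initially $\nu_i(b,s)=q_b$. When user $i$ posts a message, each weight is multiplied by the probability that this type posts it. If the result is zero, the new weights are an arbitrary function of the earlier history and his message.
\item The platform's belief is proportional to $p_S\prod_i f_S(s_i)\nu_i(b_i,s_i)$. User $i$'s belief is given by the same formula with $\nu_i$ replaced by the point mass at his type.
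\item The rating is the platform's posterior mean of $\theta$, and the strategy of every type is optimal at every history.
\end{itemize}
\end{definition}

A history is \emph{on path} if each message in it had positive probability when it was posted. User $i$'s \emph{index} $z_i$ is the share of the weight $\nu_i$ that lies on types with observation $h$. It starts at $1/2$. Put
\[
y(z)=zf_L(h)+(1-z)f_L(l),\qquad \lambda(z)=\frac{zf_H(h)+(1-z)f_H(l)}{y(z)} .
\]
Then $\uf\le y\le1$, the function $\lambda$ is positive and strictly increasing, and $\lambda(1/2)=1$. At any history the posterior probability $\pi$ of $H$ satisfies
\begin{equation}\label{e:odds}
\frac{\pi}{1-\pi}=\frac{p_H}{p_L}\prod_i\lambda(z_i).
\end{equation}
The rating $a$ is the final posterior.

A user is \emph{silent} at a history if all his types post the same fixed message and his weights do not change whatever he posts. Otherwise he \emph{speaks}. In our constructions the posts of silent users are ignored. A speaking user's unused messages are treated exactly like one of his used messages. Hence only deviations among used messages need to be checked.

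\subsection{Performance Metrics: System Loss and Number of Users Consulted}

The \emph{system loss} of a PBE is the platform's expected cost minus its expected cost when it knows $S$. It equals
\begin{equation}\label{e:loss}
E[(a-\mu_S)^2]=E[a(1-a)]=p_H\,E[1-a\mid H].
\end{equation}
Conditional on a history with posterior $\pi$, the same identity holds with $\pi$ in place of $p_H$. If nothing more is learned after that history, the conditional loss is $v(\pi)=\pi(1-\pi)$.

Let $\bar L_T(N)$ be the infimum of the loss over all PBEs of the $T$-round game. For a given PBE, let $\bar n_S$ be the expected number of users who ever speak, given $S$. All constants below may depend on $f_L$, $f_H$ and $q_+$.

\section{Two Benchmarks: One-Time Reviews and Public Biases}

We begin with what a user can convey in the last informative round. If bias $b$ has positive weight, let $z^b$ be the index of his weights restricted to that bias.

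\begin{lemma}\label{l:last}
Take an on-path history of a PBE from which, almost surely, the final rating equals the posterior reached after the coming round. For each user one of the following holds in that round.
\begin{itemize}
\item[(a)] His index stays unchanged almost surely.
\item[(b)] Both biases have positive weight, $z^+>z^-$, and every type of positive weight with bias $b$ moves the index to $z^b$.
\end{itemize}
\end{lemma}

\begin{proposition}\label{p:none}
Let $N$ and $T$ be arbitrary. The rating equals $p_H$ almost surely, and the loss is $p_Hp_L$,
\begin{itemize}
\item[(i)] in every PBE in which each user speaks at most once along each history, and
\item[(ii)] in every PBE of the game in which all biases are announced at the start.
\end{itemize}
\end{proposition}

Both proofs are in Appendix~\ref{a:none}. Part (i) covers simultaneous and sequential reviewing, so the informative equilibria of \cite{HD} do not survive noise. Lemma~\ref{l:last} also points to a remedy. A user's last word reveals at most his bias, so the earlier rounds must make his bias informative about his observation.

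\section{The Two-Round Approach}

\subsection{Simplification of Users' Incentives}

Fix strategies, weights that follow the updating rule of Definition~\ref{d:pbe}, and the posterior-mean rating. Fix a history and a user. For a plan $\tau$ of his future messages, let $E^\tau_H$ denote expectation given $H$, the history and $\tau$. With $z$ his final index, define
\begin{equation}\label{e:AB}
\big(A(\tau),B(\tau)\big)=E^\tau_H\big[w\cdot(z,1-z)\big],\qquad w=\frac{1-a}{y(z)}>0 .
\end{equation}

\begin{lemma}\label{l:stake}
The conflicted types $(+,l)$ and $(-,h)$ seek to maximize $A$ and $B$, respectively. The aligned types $(-,l)$ and $(+,h)$ seek to minimize $A$ and $B$, respectively.
\end{lemma}

We call $w$ the user's \emph{stake}. It measures how much his index still matters, and its expectation is small when the others will reveal a great deal. We say that a set of histories gives ``stake $W$ at index $z$'' if it contributes $W\cdot(z,1-z)$ to \eqref{e:AB}.

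To \emph{halt} means that all users are silent from then on. This is always a continuation equilibrium, so the public number can trigger it with any probability that depends on the messages. Halting is our only instrument for creating stakes.

Our equilibria are built from \emph{blocks}. A block lasts two rounds and is played by a batch of $n$ users who have not spoken before, while all others are silent. A batch user's messages depend only on his type, his private randomization and his own earlier message. The conversation may halt after either round. If it does not, the batch falls silent and other fresh users play $\Gamma(\pi')$, where $\pi'$ is the posterior after the block. Here the \emph{continuation rule} $\Gamma$ assigns to each prior a PBE among those users with a fixed number of rounds, possibly zero. To verify a PBE it is then enough to check the batch users' incentives inside the block.

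\begin{lemma}\label{l:halt}
Consider a round of a block that starts at posterior $\pi$. Let $P_i$ be the law of user $i$'s message given $H$, let $z_{i,m}$ be his index after message $m$, and let $\pi(\mm)$ be the posterior after the profile $\mm$. Take $\kappa>0$ and $u_i\ge0$ with $\sum_mP_i(m)u_i(m)=1$, and put
\begin{equation}\label{e:beta}
\beta(\mm)=\frac{\kappa\prod_{i=1}^n u_i(m_i)}{1-\pi(\mm)} .
\end{equation}
\begin{itemize}
\item[(i)] If all $u_i\le U$ and all messages have likelihood ratio at most $\Lambda\ge1$, then $\beta\le\pi\kappa(\Lambda U)^n/v(\pi)$.
\item[(ii)] Suppose that $\beta\le1$ and the conversation halts with probability $\beta(\mm)$. These halts contribute $\pi\kappa$ to the loss. They give stake $\kappa u_i(m)/y(z_{i,m})$ at index $z_{i,m}$ to every plan of user $i$ that starts with $m$.
\item[(iii)] Suppose that the conditional loss would be at most $\varepsilon$ if the block did not halt. Suppose also that a sequence of user $i$'s remaining messages would then have probability at least $\gamma$ given $H$. Under any halting probabilities, the histories in which the block does not halt contribute at most $\varepsilon/(\pi\gamma\uf)$ to $A+B$ for the plan that posts this sequence.
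\end{itemize}
\end{lemma}

Lemmas~\ref{l:stake} and \ref{l:halt} are proved in Appendix~\ref{a:stake}. In the first round of a block the users are symmetric and we drop the subscript $i$. Any positive stakes $(W_m)$ can then be given to all of them at once by taking
\begin{equation}\label{e:W}
\kappa=\sum_mP(m)y(z_m)W_m\le\max_mW_m,\qquad u(m)=y(z_m)W_m/\kappa ,
\end{equation}
provided that $\beta\le1$. The resulting loss $\pi\kappa$ does not grow with $n$, because the same halts discipline the whole batch.

\subsection{The Disclosure Block}

To \emph{post one's bias} means to post $\up$ if $b=+$ and $\dn$ if $b=-$.

\begin{definition}[Disclosure block with parameter $\eta>0$]\label{d:disc}
In round 1, an aligned user with bias $b$ posts $\go$ with probability $\uq/q_b$, and a conflicted user with bias $b$ posts $\stp$ with probability $(\uq+\eta)/(q_b+\eta)$. Otherwise the user posts his bias. In round 2, the users who posted $\go$ post their biases and the rest are silent.
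\end{definition}

When $q_+=1/2$ nobody randomizes: aligned users post $\go$ and conflicted users post $\stp$. For any $q_+$, a user posts $\go$ with probability $\uq$ whatever his observation, and his second message then reveals that observation.

\begin{proposition}\label{p:disc}
For every $c>0$ there are $\eta>0$ and $K_1\ge1$ with the following property, for all batch sizes $n$, priors $\pi\in(0,1)$ and continuation rules $\Gamma$. Suppose that the disclosure block followed by $\Gamma$ has loss at most $\varepsilon$ when the block never halts, and that $K_1e^{cn}\varepsilon\le v(\pi)$. Then suitable halting probabilities make it a PBE with loss at most $K_1\varepsilon$.
\end{proposition}

The proof is in Appendix~\ref{a:disc}. A conflicted user is tempted to post $\go$ and then push the rating. The push matters only when the rest of the crowd leaves the platform in doubt, which is rare. A comparably rare halt, made a little more likely by each $\stp$, outweighs the temptation.

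\subsection{The Best Two-Round System Loss}

We compare with two experiments. In the \emph{evidence} experiment, the platform sees the observation of each aligned user and the same blank for each conflicted user. This is what users would choose to show if they could either prove their observation or withhold it. In the \emph{erasure} experiment, the platform sees each observation independently with probability $\uq$. Let $\bar L^{\rm ev}(N)$ and $\bar L^{\rm er}(N)$ be the losses of the posterior mean in these experiments. Put
\[
\rho=\min_{0\le t\le1}\sum_sf_H(s)^tf_L(s)^{1-t}<1,\qquad \varrho=1-\uq+\uq\rho<1 .
\]

\begin{theorem}\label{t:two}
For every $q_+\in(0,1)$ there is a constant $K$, independent of $N$, such that
\[
\bar L^{\rm ev}(N)\ \le\ \bar L_2(N)\ \le\ K\bar L^{\rm er}(N)\ \le\ K\varrho^N .
\]
If $q_+=1/2$, the two experiments coincide, so $\bar L_2(N)$ is within a constant factor of $\bar L^{\rm ev}(N)$, and
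\[
\lim_{N\to\infty}\bar L_2(N)^{1/N}=\frac{1+\rho}{2}.
\]
\end{theorem}

The proof is in Appendix~\ref{a:two}. The lower bound allows any finite message set and any asymmetric or mixed strategies. If $q_+=1/2$ and observations are correct with probability $p$ under both service types, the limit is $\frac12+\sqrt{p(1-p)}$. It tends to $1/2$ as the noise vanishes. Thus the rate $2^{-N}$ of \cite{HD}, which one round cannot approach under noise, is the limit of the optimal two-round rate.

\section{The Multi-Round Approach: Matching Honest Users}

The disclosure block obtains almost nothing from conflicted users. We now obtain nearly all of their information too, by using the information of later users to create large differences in stakes.

\subsection{The Retraction Block}

\begin{definition}[Retraction block with parameter $\delta\in(0,1)$]
In round 1, an aligned user posts his bias. A conflicted user posts his bias with probability $1-\delta$ and the opposite symbol with probability $\delta$. In round 2, aligned users post $\go$ and conflicted users post $\stp$.
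\end{definition}

A conflicted user usually posts a slanted review and then takes it back. The two messages identify his observation except with probability $\delta$.

\begin{proposition}\label{p:retr}
For every sufficiently small $\delta>0$ there is $K_2\ge2$ with the following property, for all $n\ge1$ and $\pi\in(0,1)$. Suppose that $\Gamma(\pi')$ has loss at most $\varepsilon$ for every $\pi'$, and that $K_2^n\varepsilon\le v(\pi)$. Then suitable halting probabilities make the retraction block followed by $\Gamma$ a PBE with loss at most $K_2\varepsilon$.
\end{proposition}

The proof is in Appendix~\ref{a:retr}. Since $\delta>0$, a retraction leaves a small doubt in the user's favor. The conversation may halt when the whole batch retracts, and this makes the small doubt worth more to him than standing by a false review. Halts after round 1 make both conflicted types willing to randomize.

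\subsection{Comparison with Honest Users}

Let $D_H=\sum_sf_H(s)\ln\frac{f_H(s)}{f_L(s)}$ and $D_L=\sum_sf_L(s)\ln\frac{f_L(s)}{f_H(s)}$.

\begin{theorem}\label{t:wald}
Let $q_+\in(0,1)$.
\begin{itemize}
\item[(i)] For every $\omega>0$ there are $T$ and $C$ such that, for all sufficiently small $\varepsilon$ and all $N\ge C\ln(1/\varepsilon)$, the $T$-round game has a PBE with loss at most $\varepsilon$ and
\[
\bar n_S\le(1+\omega)\frac{\ln(1/\varepsilon)}{D_S}\qquad\text{for both }S\in\{L,H\}.
\]
\item[(ii)] Any procedure that reads true observations one at a time and has loss at most $\varepsilon$ reads at least $(1-o(1))\ln(1/\varepsilon)/D_S$ of them in expectation given $S$, as $\varepsilon\to0$. The same bound holds for $\bar n_S$ in any PBE with loss at most $\varepsilon$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{a:wald}. Part (ii) is Wald's classical bound \cite{W}. By part (i), hidden extreme biases cost nothing to first order in the expected number of users consulted, even if almost all users lean the same way. By Proposition~\ref{p:none}, the same users convey nothing once their biases are announced.

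The equilibrium runs retraction blocks until the posterior is nearly decisive. It then runs a small disclosure block as confirmation. A large disclosure block is held in reserve in case the confirmation fails. The reserve is rarely used, but it keeps the stakes of earlier users small whenever the conversation does not halt.

\section{Extension to Multiple Service Quality Levels}

Let there now be $J\ge2$ service types, with priors $p_j>0$ and means $\mu_1<\dots<\mu_J$. Observations take values in $\{1,\dots,k\}$, where $k\ge2$, and are conditionally i.i.d.\ with probabilities $f_j(s)>0$. We assume \emph{strictly monotone likelihood ratios}: $f_{j'}(s)/f_j(s)$ is strictly increasing in $s$ whenever $j'>j$. The game, Definition~\ref{d:pbe} and the loss $E[(a-\mu_S)^2]$ are otherwise unchanged.

\begin{theorem}\label{t:many}
In this model, for every $q_+\in(0,1)$ there is $c>0$ such that $\bar L_2(N)\le e^{-cN}$ for all sufficiently large $N$.
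\end{theorem}

The proof is in Appendix~\ref{a:many}. Four messages suffice for all $J$ and $k$. The first round may now be informative. We only arrange that it cannot tell the lowest service type from the highest, and we create all incentives in the event that it leaves these two unresolved.

\section{Conclusion}

With two service types and noisy binary observations, an uncommitted platform can learn from extremely biased users only if their biases are hidden and they can speak more than once. Under these conditions two rounds give exponential learning. Longer conversations, backed by a reserve of users, come arbitrarily close to the expected sample size of honest reporting. Reviewer anonymity, which is usually seen as the obstacle, is what makes learning possible here.

Some questions remain. We have not determined the best two-round exponent when $q_+\ne1/2$, or the best exponent for a fixed crowd with three or more rounds. Theorem~\ref{t:wald} is proved only for two service types and binary observations. Finally, a single user's incentives are very weak in a large crowd, so message costs, collusion and the selection of the informative equilibrium deserve study.

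\appendices

\section{Proofs of Lemma~\ref{l:last} and Proposition~\ref{p:none}}\label{a:none}

\emph{Lemma~\ref{l:last}.} Fix a user, and call a message used if it has positive probability at the history. Take a type of positive weight. He can post any used message and then imitate a type of positive weight who posts it. Both service types have positive posterior probability, so the law of the resulting play is absolutely continuous with respect to the equilibrium law. The final rating is therefore almost surely the posterior after this round. The same is true when he follows his own strategy.

By \eqref{e:odds}, that posterior is strictly increasing in his new index, whatever the others post. Hence positive types of positive weight post only used messages with the largest index. Negative types of positive weight post only used messages with the smallest index.

A sum of weight vectors with a common index has that index. If the largest and smallest indices agree, they therefore equal the old index, which is (a). Otherwise the weight vectors of the messages with the largest index add up to the restriction of $\nu_i$ to bias $+$. So the largest index is $z^+$, and likewise the smallest is $z^-$. This is (b). \hfill$\square$

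\emph{Proposition~\ref{p:none}.} We show by backward induction that, from every on-path history, the final rating equals the current posterior almost surely. This is trivial after round $T$. If it holds after a round, Lemma~\ref{l:last} applies at the start of that round.

In case (i), a user who speaks has been silent until now, so $z^+=z^-=1/2$. In case (ii), only one of his biases has positive weight. Alternative (b) is impossible in both cases. No index changes, which completes the induction. \hfill$\square$

\section{Proofs of Lemmas~\ref{l:stake} and \ref{l:halt}}\label{a:stake}

\emph{Lemma~\ref{l:stake}.} Let $O_0$ and $O$ be the current and final values of $(p_H/p_L)\prod_{i'\ne i}\lambda(z_{i'})$. Under a fixed plan $\tau$, the density of the future history under $L$ with respect to its law under $H$ is $O_0/O$. Since $a=(1-a)O\lambda(z)$,
\[
E^\tau_L[a]=E^\tau_H[aO_0/O]=O_0E^\tau_H[(1-a)\lambda(z)].
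\]
Put $r_s=f_H(s)/f_L(s)$. A user with observation $s$ has odds $O_0r_s$ on $H$. His expected rating is
\[
\frac{O_0r_sE^\tau_H[a]+E^\tau_L[a]}{1+O_0r_s}
=\frac{O_0r_s+O_0E^\tau_H[(1-a)(\lambda(z)-r_s)]}{1+O_0r_s}.
\]
With $\Delta=f_H(h)f_L(l)-f_L(h)f_H(l)>0$, direct calculation gives
\[
\lambda(z)-r_l=\frac{\Delta z}{f_L(l)y(z)},\qquad \lambda(z)-r_h=-\frac{\Delta(1-z)}{f_L(h)y(z)} .
\]
So the expected rating is an increasing affine function of $A(\tau)$ when $s=l$, and a decreasing affine function of $B(\tau)$ when $s=h$. \hfill$\square$

\emph{Lemma~\ref{l:halt}.} (i) The round multiplies the odds by at most $\Lambda^n$. Hence $1-\pi(\mm)\ge(1-\pi)\Lambda^{-n}$, and the bound follows from \eqref{e:beta}.

(ii) After a halt the rating is $\pi(\mm)$. Messages are independent given $H$, so
\[
E[\beta(\mm)(1-\pi(\mm))\mid H,\ m_i=m]=\kappa u_i(m).
\]
This gives the stake. Averaging over $m$ and using \eqref{e:loss} gives the loss.

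(iii) Without halts in the block, $E[1-a\mid H]\le\varepsilon/\pi$ by \eqref{e:loss}. Given $H$, user $i$'s messages are independent of those of the rest of the batch. Posting a fixed sequence is thus the same as conditioning on it, so $E_H^\tau[1-a]\le\varepsilon/(\pi\gamma)$. Now use $y\ge\uf$. Halting only multiplies the contribution of each non-halted history by a factor in $[0,1]$. \hfill$\square$

\section{Proof of Proposition~\ref{p:disc}}\label{a:disc}

We halt only after round 1.

\emph{Round 2.} After $\go$, only $(+,h)$ and $(-,l)$ have positive weight. Posting $\up$ gives $z=1$, hence $A>0=B$. Posting $\dn$ gives $z=0$, hence $A=0<B$. By Lemma~\ref{l:stake}, each of the four types prefers to post his bias.

\emph{Indices after round 1.} Put $\bar A=1+\eta/q_+$ and $\bar B=1+\eta/q_-$. By Definition~\ref{d:disc}, the weights on the observations $(h,l)$ are as follows.
\[
\begin{array}{c|c|c}
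m&\text{weights on }(h,l)&V_m\\ \hline
\go&(\uq,\ \uq)&(1,1)\\
\stp&(\uq+\eta)\,(1/\bar B,\ 1/\bar A)&(\bar A,\bar B)\\
\up&(q_+-\uq)\,(1,\ 1/\bar A)&(\bar A,1)\\
\dn&(q_--\uq)\,(1/\bar B,\ 1)&(1,\bar B)
\end{array}
\]
Discard the messages with zero weight. For the others $(z_m,1-z_m)=V_m/|V_m|$, where $|V_m|$ is the sum of the two coordinates.

\emph{Halting probabilities.} Let $\gamma>0$ be the least probability, given $H$, of a used message sequence when there is no halt. Put $\kappa_0=\varepsilon/(\pi\gamma\uf\eta)$ and consider the stakes in the box
\[
\mathcal W=\{W:\ \kappa_0(|V_m|-\eta)\le W_m\le\kappa_0|V_m|\text{ for all }m\},
\]
implemented by \eqref{e:beta} and \eqref{e:W}. As $\eta\to0$ we have $|V_m|\to2$ and $z_m\to1/2$. So the likelihood ratios $\lambda(z_m)$ and the numbers $u(m)$ tend to $1$, uniformly over $\kappa_0$ and $W\in\mathcal W$. Fix $\eta<1$ so small that $|V_m|\le3$ and Lemma~\ref{l:halt}(i) applies with $\Lambda U\le e^c$.

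Set $K_1=1+3/(\gamma\uf\eta)$. Then $\pi\kappa\le3\pi\kappa_0=(K_1-1)\varepsilon$. By Lemma~\ref{l:halt}(i) and the hypothesis, $\beta\le1$ throughout $\mathcal W$. By Lemma~\ref{l:halt}(ii), the total loss is at most $K_1\varepsilon$.

For $m\ne\go$ the user's index remains $z_m$ to the end. The histories in which the block does not halt give him some stake $R_m(W)$ at this index. By symmetry it is the same for all batch users. It is continuous in $W$, and it lies in $[0,\eta\kappa_0]$ by Lemma~\ref{l:halt}(iii). Put $R_{\go}=0$. By Brouwer's theorem there is $W\in\mathcal W$ with
\[
W_m=\kappa_0|V_m|-R_m(W)\quad\text{for all }m .
\]
We use this $W$.

\emph{Round 1.} A message $m\ne\go$ now yields exactly $(A,B)=\kappa_0V_m$. The plans $(\go,\up)$ and $(\go,\dn)$ yield $(\kappa_0+R',\kappa_0)$ and $(\kappa_0,\kappa_0+R'')$, where $R',R''\in[0,\eta\kappa_0]$ by Lemma~\ref{l:halt}(iii). By the analysis of round 2, no other plans need to be considered. All these plans have $\kappa_0\le A\le\kappa_0\bar A$ and $\kappa_0\le B\le\kappa_0\bar B$. Moreover:
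\begin{itemize}
\item type $(+,l)$ uses $\stp$ or $\up$ and attains the largest $A$;
\item type $(-,h)$ uses $\stp$ or $\dn$ and attains the largest $B$;
\item type $(+,h)$ uses $(\go,\up)$ or $\up$ and attains the smallest $B$;
\item type $(-,l)$ uses $(\go,\dn)$ or $\dn$ and attains the smallest $A$.
\end{itemize}
By Lemma~\ref{l:stake}, the profile is a PBE. \hfill$\square$

\section{Proof of Theorem~\ref{t:two}}\label{a:two}

\emph{Upper bound.} If an outcome of an experiment has joint probabilities $X$ with $H$ and $X'$ with $L$, it contributes $XX'/(X+X')$ to the loss. For $0\le t\le1$,
\begin{equation}\label{e:min}
\tfrac12\min(X,X')\le\frac{XX'}{X+X'}\le\min(X,X')\le X^tX'^{\,1-t}.
\end{equation}
Summing over outcomes gives $\bar L^{\rm er}(N)\le\varrho^N$ for every prior.

Without halts, the disclosure block becomes the erasure experiment when all first messages other than $\go$ are merged. Its loss is therefore at most $\bar L^{\rm er}(N)$. Apply Proposition~\ref{p:disc} with $n=N$, $c=\frac12\ln(1/\varrho)$, $\varepsilon=\bar L^{\rm er}(N)$ and no further rounds. Its hypothesis holds once $K_1\varrho^{N/2}\le v(p_H)$. For the finitely many other $N$, use the silent PBE and enlarge the constant.

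\emph{Lower bound.} Fix a two-round PBE and a user $i$. For each used first message $m$, let $z_m$, $z_m^+$ and $z_m^-$ be his indices after $m$. Call $m$ \emph{separable} if both biases have positive weight and $z_m^+>z_m^-$. Put $(\overline z_m,\underline z_m)=(z_m^+,z_m^-)$ if $m$ is separable and $(\overline z_m,\underline z_m)=(z_m,z_m)$ otherwise.

Let $Y_i$ consist of his first message, together with his bias if that message is separable. Apply Lemma~\ref{l:last} to round 2. It shows that on path his final index lies in $[\underline z_m,\overline z_m]$. It also shows that the rating is a function of $Y_1,\dots,Y_N$ and the first public number.

Suppose that type $(+,l)$ posts $m$ with positive probability and type $(-,h)$ posts $m'$ with positive probability. Let $\tau$ and $\tau'$ be their equilibrium plans conditional on these messages. By Lemma~\ref{l:stake}, $A(\tau)\ge A(\tau')$ and $B(\tau')\ge B(\tau)$. Hence $A(\tau)B(\tau')\ge A(\tau')B(\tau)$. By \eqref{e:AB}, the ratio $A/(A+B)$ is a weighted average of final indices. Therefore
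\begin{equation}\label{e:order}
\overline z_m\ \ge\ \frac{A(\tau)}{A(\tau)+B(\tau)}\ \ge\ \frac{A(\tau')}{A(\tau')+B(\tau')}\ \ge\ \underline z_{m'} .
\end{equation}

Let $Q_s$ be the law of $Y_i$ given $s_i=s$. The index of a possible outcome $x$ is $Q_h(x)/(Q_h(x)+Q_l(x))$. By \eqref{e:order}, every outcome reached by $(+,l)$ has an index at least as large as every outcome reached by $(-,h)$. We claim that
\begin{equation}\label{e:overlap}
\sum_x\min\{Q_l(x)/q_+,\ Q_h(x)/q_-\}\ge1 .
\end{equation}
The first term is at most the second exactly when $x$ has index at least $q_-$. If this holds for all outcomes reached by $(+,l)$, then \eqref{e:overlap} follows, since these outcomes have $Q_l$-probability at least $q_+$. Otherwise all outcomes reached by $(-,h)$ have index below $q_-$. They have $Q_h$-probability at least $q_-$, and \eqref{e:overlap} follows again.

By \eqref{e:overlap} there is a probability vector $M$ with $q_+M\le Q_l$ and $q_-M\le Q_h$. In the evidence experiment the blank has probability $q_+$ given $l$ and $q_-$ given $h$. Replace a blank by a draw from $M$, a disclosed $l$ by a draw from $(Q_l-q_+M)/q_-$, and a disclosed $h$ by a draw from $(Q_h-q_-M)/q_+$. Given $s_i=s$, the result has law $Q_s$.

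The $Y_i$ are independent given $S$. So the equilibrium rating can be simulated from the evidence experiment, with the correct joint law with $S$. Its loss is therefore at least $\bar L^{\rm ev}(N)$.

\emph{The exponent.} For $q_+=1/2$, the blank in the evidence experiment has probability $1/2$ under both observations, so the two experiments coincide. Chernoff's theorem \cite{Ch} says that the $N$th root of the Bayes error for $N$ i.i.d.\ draws from $P_H$ or $P_L$ tends to $\min_{0\le t\le 1}\sum_xP_H(x)^tP_L(x)^{1-t}$. Here this number is $(1+\rho)/2$. By \eqref{e:min}, the loss is within a factor of two of the Bayes error. \hfill$\square$

\section{Proof of Proposition~\ref{p:retr}}\label{a:retr}

Use the subscript $1$ for the first message $\up$ and $2$ for $\dn$. After round 1 the weights on $(h,l)$ are $(q_++\delta q_-,\,(1-\delta)q_+)$ and $((1-\delta)q_-,\,q_-+\delta q_+)$, respectively. So $z_1>1/2>z_2$. The index after $(\up,\go)$ is $1$, and after $(\dn,\go)$ it is $0$. After $(\up,\stp)$ and $(\dn,\stp)$ it is
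\[
\zeta_1=\frac{\delta q_-}{\delta q_-+(1-\delta)q_+},\qquad
\zeta_2=\frac{(1-\delta)q_-}{(1-\delta)q_-+\delta q_+}.
\]
Without halts, each message pair has probability at least $\gamma=\uq\,\uf$ under either service type. The same bound holds for each first message, and for each second message given the first. So Lemma~\ref{l:halt}(i) always applies with $\Lambda=U=1/\gamma$.

Put $C_0=1+1/(\gamma\uf)$. Neither $\gamma$ nor $C_0$ depends on $\delta$. Since $\zeta_1\to0$ and $\zeta_2\to1$ as $\delta\to0$, we may take $\delta$ so small that
\begin{equation}\label{e:delta}
\min\Big\{\frac{\zeta_2}{\zeta_1},\ \frac{1-\zeta_1}{1-\zeta_2}\Big\}>\frac{2C_0}{\gamma^2}.
\end{equation}
Put $\zeta=\min\{\zeta_1,1-\zeta_1,\zeta_2,1-\zeta_2\}$ and $C_1=1/(\gamma\uf\zeta)$.

\emph{Round 2.} Fix the first-round profile $\mm$, and let $\pi_1=\pi(\mm)$. After round 2, halt according to \eqref{e:beta} with
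\[
\kappa=\kappa(\mm)=C_1\varepsilon/\pi_1,\qquad u_i(\go)=0,\qquad u_i(\stp)=1/P_i(\stp).
\]
Round 1 multiplies the odds by a factor in $[\gamma^n,\gamma^{-n}]$, so $v(\pi_1)\ge\gamma^nv(\pi)$. The halting probability is thus at most $C_1\gamma^{-3n}\varepsilon/v(\pi)$. This is at most $1$ if $K_2$ is large enough.

These halts give no stake to $\go$, and a stake in $[\kappa,\kappa/(\gamma\uf)]$ to $\stp$. By Lemma~\ref{l:halt}(iii), the other histories contribute at most $\varepsilon/(\pi_1\gamma\uf)=\zeta\kappa$ to $A+B$ for either message. So $\stp$ yields $A,B\ge\zeta\kappa$, while $\go$ yields $A,B\le\zeta\kappa$. By Lemma~\ref{l:stake}, $\stp$ is optimal for conflicted types and $\go$ for aligned types, after either first message. The total stake from $\stp$ lies in $[\kappa(\mm),C_0\kappa(\mm)]$.

\emph{Halting after round 1.} Let $\mathcal R$ be the square of pairs $(R_1,R_2)$ with both coordinates in
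\[
\Big[\frac{\gamma}{2}\cdot\frac{C_1\varepsilon}{\pi},\ \ \frac{C_0}{\gamma}\cdot\frac{C_1\varepsilon}{\pi}\Big].
\]
For $R\in\mathcal R$, the numbers
\[
d_1=R_2\zeta_2-R_1\zeta_1,\qquad d_2=R_1(1-\zeta_1)-R_2(1-\zeta_2)
\]
are positive by \eqref{e:delta}. Define the positive stakes
\[
W_1=\frac{(1-z_2)d_1+z_2d_2}{z_1-z_2},\qquad W_2=\frac{(1-z_1)d_1+z_1d_2}{z_1-z_2}.
\]
They satisfy
\begin{equation}\label{e:indiff}
W_1z_1-W_2z_2=d_1,\qquad W_2(1-z_2)-W_1(1-z_1)=d_2 .
\end{equation}
They are at most $C_2\varepsilon/\pi$, for a constant $C_2$ that may depend on $\delta$ but not on $n$, $\pi$, $\varepsilon$ or $\Gamma$. Implement them by \eqref{e:beta} and \eqref{e:W}. The halting probability is at most $C_2\gamma^{-2n}\varepsilon/v(\pi)$. This is at most $1/2$ if $K_2$ is large enough.

For $m\in\{1,2\}$, the histories that do not halt after round 1 give the plan $(m,\stp)$ some stake $R'_m$ at index $\zeta_m$. It is the same for all batch users and is continuous in $R$. By the analysis of round 2, it lies between $1/2$ and $C_0$ times $E[\kappa(\mm)\mid H,m_i=m]$. Since $\pi_1=\Pr(H\mid\mm)$,
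\[
E[1/\pi_1\mid H,m_i=m]=\frac1{\Pr(H\mid m_i=m)}\in\Big[\frac\gamma\pi,\ \frac1{\gamma\pi}\Big].
\]
Hence $R'\in\mathcal R$. By Brouwer's theorem we can choose $R$ with $R'=R$.

\emph{Round 1.} The plan $(m,\stp)$ yields
\[
(A,B)=W_m(z_m,1-z_m)+R_m(\zeta_m,1-\zeta_m).
\]
By \eqref{e:indiff}, this vector is the same for $m=1$ and $m=2$. So both conflicted types are indifferent between the first messages.

Type $(+,h)$ gets $B=W_1(1-z_1)$ from $(\up,\go)$, and he gets $B\ge W_2(1-z_2)$ from any plan that starts with $\dn$. As $d_2>0$, he prefers $\up$. Type $(-,l)$ gets $A=W_2z_2$ from $(\dn,\go)$, and he gets $A\ge W_1z_1$ from any plan that starts with $\up$. As $d_1>0$, he prefers $\dn$. The profile is a PBE.

The halts after round 1, the halts after round 2 and the continuation $\Gamma$ contribute at most $C_2\varepsilon$, $C_1\varepsilon$ and $\varepsilon$ to the loss. The choice $K_2=2(1+C_1+C_2)\gamma^{-3}$ meets all the requirements above. \hfill$\square$

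\section{Proof of Theorem~\ref{t:wald}}\label{a:wald}

\emph{Constants for (i).} Let $D_S'$ be the analogue of $D_S$ for one user's message pair in the retraction block without halts. As $\delta\to0$, the law of that pair tends, up to relabeling, to the law of $(b_i,s_i)$, which has full support. So $D'_S\to D_S$. Fix $\delta$ such that Proposition~\ref{p:retr} applies and $D'_S\ge D_S/(1+\omega/3)$ for both $S$. This fixes $K_2$.

Put $D^*=\uq\min(D_L,D_H)$ and $c=\min\{D^*/4,\ \frac12\ln(1/\varrho)\}$. Take $\eta$ and $K_1$ from Proposition~\ref{p:disc}. One user's messages in the disclosure block without halts can be merged into the erasure experiment. By the data processing inequality, their divergence is at least $D^*$ in each direction.

Write $Q=\ln(1/\varepsilon)$. Fix $\alpha>0$ so small that
\[
\alpha\ln K_2<1,\qquad \alpha\Big(1+\frac{4\ln K_2}{D^*}\Big)\le\frac{\omega}{3\max(D_L,D_H)} .
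\]
Define
\begin{gather*}
G=\Big\lceil\frac1{\alpha\min(D'_L,D'_H)}\Big\rceil,\qquad n_1=\lceil\alpha Q\rceil,\qquad n_2=\Big\lceil\frac{4n_1\ln K_2}{D^*}\Big\rceil,\\
\varepsilon_1=K_2^{n_1}\varepsilon,\qquad \varepsilon_2=K_2^{-G}\varepsilon,\qquad \varepsilon_3=\varepsilon_2e^{-cn_2}/K_1 .
\end{gather*}
Let $n_3$ be the least integer with $K_1\varrho^{n_3/2}\le\varepsilon_3$. We use $Gn_1+n_2+n_3=O(Q)$ users and $T=2G+4$ rounds. Any further users are silent, and so is everybody in unused rounds.

\emph{The equilibrium.} We construct it backwards, for every prior $\pi$.
\begin{itemize}
\item \emph{Reserve.} If $v(\pi)\le\varepsilon_3$, everybody is silent. Otherwise run a disclosure block with $n_3$ users and nothing after it. Without halts its loss is at most $\varrho^{n_3}$, and $K_1e^{cn_3}\varrho^{n_3}\le\varepsilon_3$. So Proposition~\ref{p:disc} applies. In both cases we have a PBE with loss at most $\varepsilon_3$.
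\item \emph{Confirmation.} If $v(\pi)\le\varepsilon_2$, everybody is silent for good. Otherwise run a disclosure block with $n_2$ users, followed by the reserve. Proposition~\ref{p:disc} applies because $K_1e^{cn_2}\varepsilon_3=\varepsilon_2$. In both cases we have a PBE $\Gamma_0(\pi)$ with loss at most $\varepsilon_2$.
\item \emph{Main phase.} For $g=1,\dots,G$, define $\Gamma_g(\pi)$ as follows. If $v(\pi)\le\varepsilon_1$, play $\Gamma_0(\pi)$. Otherwise run a retraction block with $n_1$ users, followed by $\Gamma_{g-1}$. By induction, $\Gamma_{g-1}$ has loss at most $K_2^{g-1}\varepsilon_2\le\varepsilon$ at every prior. So Proposition~\ref{p:retr} applies, and $\Gamma_g(\pi)$ is a PBE with loss at most $K_2^g\varepsilon_2$.
\end{itemize}
Thus $\Gamma_G(p_H)$ is a PBE with loss at most $\varepsilon$.

\emph{The number of users.} Fix the true $S$. Draw in advance the messages that each user would post if his block were played in full. Given $S$, these draws are independent, and they are identically distributed within each phase. Halts can only reduce the number of users who speak, so we ignore them. If $X$ is the posterior log-odds in favor of the true $S$, then
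\[
e^{-|X|}/4\le v(\pi)\le e^{-|X|}.
\]
By the law of large numbers, the following two facts hold with probability tending to one as $\varepsilon\to0$. For every $g\le G$, the first $g$ retraction batches would give $X=gn_1D'_S+o(Q)$. The confirmation batch would add at least $\frac34D^*n_2$ to $X$. We work on this event.

We have $\ln(1/\varepsilon_1)=(1-\alpha\ln K_2)Q+O(1)$. So $v(p_H)>\varepsilon_1$, and at least one retraction block is played. The condition $v(\pi)\le\varepsilon_1$ is met no later than at the first $g$ with $gn_1D'_S\ge Q$, and this $g$ is at most $G$. The main phase therefore uses at most $Q/D'_S+n_1$ users. It ends with $X>0$ and $v(\pi)\le\varepsilon_1$, hence with $X\ge\ln(1/\varepsilon_1)-\ln4$. Moreover,
\[
\ln(\varepsilon_1/\varepsilon_3)=n_1\ln K_2+cn_2+O(1)\le\tfrac12D^*n_2+O(1).
\]
If the confirmation block is played, it thus ends with $X\ge\ln(1/\varepsilon_3)$. So the reserve stays silent.

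Outside the event at most $O(Q)$ users speak. Hence, for small $\varepsilon$,
\[
\bar n_S\le Q/D'_S+n_1+n_2+o(Q)\le(1+\omega)Q/D_S .
\]

\emph{Part (ii).} Declare $H$ when $a\ge1/2$. By Markov's inequality, the error probability given $S$ is some $\alpha_S\le4\varepsilon/p_S$. Wald's bound \cite{W} states that a sequential test with these error probabilities and expected sample size $\bar n_H$ under $H$ satisfies
\[
D_H\bar n_H\ge(1-\alpha_H)\ln\frac{1-\alpha_H}{\alpha_L}+\alpha_H\ln\frac{\alpha_H}{1-\alpha_L}.
\]
The right side is at least $(1-\alpha_H)\ln(1/\alpha_L)-\ln2\ge(1-o(1))\ln(1/\varepsilon)$. The case $L$ is symmetric. Finally, a PBE can be simulated by a randomized sequential procedure that reads a user's observation when he first speaks. \hfill$\square$

\section{Proof of Theorem~\ref{t:many}}\label{a:many}

Rescale so that all $\mu_j\in[0,1]$. Write $l=1$ and $h=k$, and call the four types with these observations \emph{extreme}. They are aligned or conflicted as before. By strict monotonicity, $\Delta_h=f_J(h)-f_1(h)$ and $\Delta_l=f_1(l)-f_J(l)$ are positive. Fix $\delta$ with $0<\delta<\uq\min(\Delta_l,\Delta_h)$.

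\emph{Step 1: strategies.} Let $x\in\mathbb R^4$ be indexed by the extreme types and range over a fixed bounded set. In round 1, an extreme type $(b,s)$ posts $\go$ if aligned, or $\stp$ if conflicted, with probability
\[
\frac1{q_b}\Big(\frac{\delta}{\Delta_s}+\frac{x_{b,s}}{N}\Big).
\]
This lies in $(0,1)$ for large $N$. In all other cases the user posts his bias.

Unless the conversation halts, the users who posted $\go$ post their biases in round 2, and the rest are silent. After $\go$, the message $\up$ is read as observation $h$ and $\dn$ as observation $l$. By monotone likelihood ratios, $\up$ gives the higher rating whatever the others post. So round 2 is optimal for every type.

At $x=0$ the law $P_j$ of the first message under service type $j$ is
\[
P_j(\go)=P_j(\stp)=\delta g_j,\quad P_j(\up)=q_+-\delta g_j,\quad P_j(\dn)=q_--\delta g_j,\qquad g_j=\frac{f_j(h)}{\Delta_h}+\frac{f_j(l)}{\Delta_l}.
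\]
Note that $g_1=g_J$. Let $\mathcal J=\{j:g_j=g_1\}$, and let $P$ be the common law for $j\in\mathcal J$. Let $\bar p$ be the prior conditional on $\mathcal J$, and put $\bar\mu=\sum_{j\in\mathcal J}\bar p_j\mu_j$. The numbers $e_s=E[\mu_S\mid s_i=s,\ S\in\mathcal J]$ are strictly increasing in $s$, since $|\mathcal J|\ge2$. In particular $e_l<\bar\mu<e_h$.

\emph{Step 2: halting.} Suppose first that there is no halt. At $x=0$, the laws $Q_j$ of one user's two-round messages are distinct, because $Q_j(\go,\up)/Q_j(\go,\dn)$ is proportional to $f_j(h)/f_j(l)$. For any $x$, the expected posterior probability of $j'\ne j$, given $j$, is at most
\[
\sqrt{p_{j'}/p_j}\,\Big(\sum\sqrt{Q_jQ_{j'}}\Big)^N,
\]
where the laws are those at $x$ and differ from the laws at $0$ by $O(1/N)$. Every message sequence of one user has probability bounded away from zero. So there is $c_0>0$ such that, with $\varepsilon_N=e^{-c_0N}$ and $N$ large,
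\begin{equation}\label{e:small}
E\big[\,|a-\mu_j|\ \big|\ S=j\big]\le\varepsilon_N^2
\end{equation}
under any plan of a single user.

Let $\mathcal Z=\{d\in\mathbb R^4:\sum_mP(m)d_m=0\}$, and take $d\in\mathcal Z$ with all $|d_m|\le1$. Fix a small closed ball around $P$ that contains no $P_j$ with $j\notin\mathcal J$. If the empirical law of the first messages lies in this ball, halt with probability
\[
\varepsilon_N\Big(1+\frac1N\sum_id_{m_i}\Big).
\]
Otherwise do not halt. The loss is at most $2\varepsilon_N+\varepsilon_N^2$. It remains to choose $(x,d)$ so that round 1 is optimal.

\emph{Step 3: limiting incentives.} For $j\in\mathcal J$, write the law of the first message as $P(m)(1+t_j(m)/N)$. Here $t_j$ is linear in $x$ and $\sum_mP(m)t_j(m)=0$. Put
\[
c_m(x)=\sum_{j\in\mathcal J}\bar p_j(\mu_j-\bar\mu)t_j(m),\qquad \phi_m(e)=c_m(x)+d_m(\bar\mu-e).
\]
Let $U_{b,s}(m)$ be the rating expected by type $(b,s)$ when he posts $m$ and then follows his round-2 strategy. We claim that, uniformly in $(x,d)$,
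\begin{equation}\label{e:limit}
\frac{N\,\big(U_{b,s}(m)-U_{b,s}(m')\big)}{\varepsilon_N\Pr(S\in\mathcal J\mid s_i=s)}\ \longrightarrow\ \phi_m(e_s)-\phi_{m'}(e_s).
\end{equation}

To see this, condition on $S=j$ and consider the expectation of $a-\mu_j$. By \eqref{e:small}, the non-halted histories contribute $o(\varepsilon_N/N)$. If $j\notin\mathcal J$, the empirical law lies in the ball with exponentially small probability. Then the halted histories also contribute $o(\varepsilon_N/N)$.

Let $j\in\mathcal J$. By Hoeffding's inequality, the empirical law of the other users' first messages is within $N^{-1/4}$ of $P$ except with probability $o(1/N)$. On this event the following hold uniformly.
\begin{itemize}
\item The empirical law of all first messages lies in the ball, whatever user $i$ posts.
\item The posterior probability of the complement of $\mathcal J$ is exponentially small.
\item For $j'\in\mathcal J$, the likelihood of the others' messages is a common factor times $\prod_{i'\ne i}(1+t_{j'}(m_{i'})/N)=1+o(1)$.
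\end{itemize}
So the posterior on $\mathcal J$ given the others' messages is $\bar p+o(1)$, with mean $\tilde a=\bar\mu+o(1)$. By Bayes' rule, if user $i$ posts $m$, the rating after a halt is $\tilde a+(c_m(x)+o(1))/N$. The halting probability is $\varepsilon_N(1+\tilde d+d_m/N)$, where $\tilde d=o(1)$ because $d\in\mathcal Z$. Neither $\tilde a$ nor $\tilde d$ depends on $m$. The product of the halting probability and $a-\mu_j$ is
\[
\varepsilon_N(1+\tilde d)(\tilde a-\mu_j)+\frac{\varepsilon_N}{N}\big(\phi_m(\mu_j)+o(1)\big).
\]
The first term cancels when two messages are compared. Averaging over $j$ given $s_i=s$ proves \eqref{e:limit}, since $\phi_m$ is affine.

\emph{Step 4: exact indifference.} Raising $x_{b,s}$ by one moves weight from the message that posts bias $b$ to $\go$ or $\stp$. This raises $P(m)c_m$ for the latter message, and lowers it for the former, by
\[
\sum_{j\in\mathcal J}\bar p_j(\mu_j-\bar\mu)f_j(s)=\Pr(s_i=s\mid S\in\mathcal J)\,(e_s-\bar\mu)\ne0 .
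\]
The four extreme types link the messages in the cycle $\go,\up,\stp,\dn$. So $x\mapsto c(x)$ maps onto $\mathcal Z$. Consequently any four affine functions, after their $P$-average is subtracted, equal $(\phi_m)$ for some $(x,d)\in\mathbb R^4\times\mathcal Z$. We can choose $(x,d)$ to depend linearly on the four functions. The subtraction does not affect \eqref{e:limit}.

For $\chi\in[-\eta',\eta']^4$, apply this to the affine functions whose values at $(e_l,e_h)$ are
\[
\up:(\eta,\eta),\qquad \dn:(0,0),\qquad \go:(\chi_1,\ \eta+\chi_2),\qquad \stp:(\eta+\chi_3,\ \chi_4).
\]
Choose $\eta>0$ and then $\eta'\in(0,\eta/2)$ so small that, for every such $\chi$, all $|d_m|\le1$ and the functions for $\go$ and $\stp$ lie strictly between $0$ and $\eta$ at every $e_s$ with $l<s<h$.

The extreme types need four indifferences. Type $(-,l)$ compares $\go$ with $\dn$, type $(+,h)$ compares $\go$ with $\up$, type $(+,l)$ compares $\stp$ with $\up$, and type $(-,h)$ compares $\stp$ with $\dn$. Let $F_N(\chi)$ be the vector of the four corresponding left sides of \eqref{e:limit}. It is continuous in $\chi$, and $F_N(\chi)\to\chi$ uniformly. For large $N$, the map $\chi\mapsto\chi-F_N(\chi)$ sends the cube into itself. By Brouwer's theorem, $F_N$ has a zero.

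At this zero each extreme type is indifferent between the two messages that he uses. In the limit \eqref{e:limit}, every message that a type does not use is worse for him than posting his bias, by a margin that is uniform in $\chi$. The same therefore holds for large $N$. The profile is a PBE with loss at most $3e^{-c_0N}$, and any $c\in(0,c_0)$ works after undoing the rescaling. \hfill$\square$

\end{document}
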